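# Strong Structural Controllability of Erdős–Rényi Networks of Large Degree: Sharp Bounds Based on Forests and Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension $\gamma$ of the strong structurally controllable subspace of a diffusively coupled network is the least rank of its controllability matrix over all positive coupling weights. Lower bounds from distances and zero forcing have been compared with each other on random networks. In this paper, we compare them with $\gamma$ itself, for directed and undirected Erdős–Rényi networks with $n$ nodes, $m$ leaders, and mean degree $d=np\ge m\log^6 n$. All results hold with high probability. We show that the distance-based bound is within $m$ of $\gamma$, and that both equal $mK+1$ whenever an integer $K$ satisfies $d^K\ge n\log^4 n$ and $md^{K-1}\le n/\log^2 n$. If in addition $\log n\ll m\ll\sqrt d$, we determine $\gamma$ up to $o(m)$ for directed networks, and for undirected networks outside explicit density windows. For fixed $p\in(0,1)$ and such $m$, the value in both models is $\big(\frac{4-3p}{2-p}+o(1)\big)m$, whereas the two bounds and their combination give $(1+o(1))m$. The constant comes from the upper bound theorem for convex polytopes.

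## I. Introduction

In a diffusively coupled network, each agent moves toward the states of its neighbors, and external inputs act on a few agents called leaders. The interaction graph is often known when the coupling weights are not. One then asks how many dimensions of the state space are controllable for every choice of positive weights. This number, $\gamma$, is the dimension of the *strong structurally controllable subspace*. Lower bounds on it come from *distances* [2], [3], [5] and *zero forcing* [4]. Upper bounds on controllable subspaces come from *equitable partitions* and their relatives [3], [6], which require much regularity. See [7] for matrix-weighted versions and [8] for a survey.

Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos [1] compared the distance-based bound $\delta$ with the zero-forcing-based bound $\zeta$ and introduced a combination of the two. In their experiments on random networks, $\delta$ was usually much larger than $\zeta$, and the combination added little. Such a comparison cannot show whether any of the three is close to $\gamma$.

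In this paper, we address that question for Erdős–Rényi networks with $m$ leaders and mean degree $d=np\ge m\log^6 n$. The following statements hold with high probability.

1. Let $K$ be the least integer with $d^K\ge n\log^4 n$. Then $\zeta=m$ and $m(K-1)+1\le\delta\le\gamma\le mK+1$. If $md^{K-1}\le n/\log^2 n$, then $\gamma=\delta=mK+1$ exactly (Theorem 5.5).
2. Suppose also that $\log n\ll m\ll\sqrt d$. For directed networks,
$$\gamma=m\sum_{k\ge0}\frac{2q_k}{1+q_k}+o(m),\qquad q_0=1,\quad q_k=(1-p)^{d^{k-1}}\ \ (k\ge1).$$
The same formula holds for undirected networks outside explicit windows, and in particular whenever $np^2\ge\log^4 n$ (Theorem 5.7).

For example, almost every graph with $\log n\ll m\ll\sqrt n$ prescribed leaders has $\gamma=(5/3+o(1))m$, while the three bounds in [1] certify only $(1+o(1))m$. All results on undirected networks also hold when the weights are required to be symmetric. We are not aware of an earlier determination of $\gamma$ in these ranges.

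The lower bound uses the correspondence between nonnegative sign patterns and polytopes [9], the upper bound theorem [10], and a pattern count of the kind used for the minimum rank of random graphs [12]. For the upper bounds, we start from weights carried by a simple subgraph and switch on all other edges without raising the rank. This is modeled on the supergraph lemmas for inverse eigenvalue problems (see [13]), with an invariant subspace in place of a spectrum.

Section II gives the preliminaries. Sections III and IV develop the lower and upper bounds. Section V applies them to random networks, and Section VI concludes.

## II. Preliminaries

### A. Graph Basics

Let $G=(V,E)$ be a simple directed graph on $n$ nodes. An arc $(v,u)$ means that $v$ is influenced by $u$. In that case $u$ is an *out-neighbor* of $v$, and $v$ is an *in-neighbor* of $u$. An undirected edge is a pair of opposite arcs. The leaders are $V_\ell=\{\ell_1,\dots,\ell_m\}$, with $1\le m<n$, and the followers are $F=V\setminus V_\ell$. We write $[m]=\{1,\dots,m\}$.

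The *layer* $N_k$ consists of the nodes $v$ with $\min_i\operatorname{dist}(v,\ell_i)=k$. For $v\in N_k$, let
$$S_v=\{i\in[m]:\operatorname{dist}(v,\ell_i)=k\},$$
and let $N_k^i=\{v\in N_k:S_v=\{i\}\}$. The row of a matrix $Z$ indexed by $v$ is denoted by $Z(v)$.

### B. System Model and Strong Structural Controllability

For arc weights $w$ with adjacency matrix $A_w$, let $L_w=\operatorname{diag}(A_w\mathbf 1)-A_w$. The dynamics are $\dot x=-L_wx+Bu$, where column $i$ of $B$ is the indicator of $\ell_i$. We study
$$\gamma=\min_{w>0}\ \operatorname{rank}\,[\,B\ \ (-L_w)B\ \cdots\ (-L_w)^{n-1}B\,].$$
The range of this matrix is the smallest $L_w$-invariant subspace containing the columns of $B$.

For an undirected graph, the minimum may also be restricted to symmetric weights. Our lower bounds allow all positive weights, and our undirected constructions use symmetric ones. The results therefore hold under either convention.

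### C. Distance-based and Zero-forcing-based Bounds

Assign to each node the vector of its distances to the leaders, and discard vectors with no finite entry. A sequence of such vectors is *pseudo-monotonically increasing* (PMI) if each has a coordinate in which it is strictly smaller than all later vectors. The greatest length $\delta$ of a PMI sequence satisfies $\delta\le\gamma$ [1], [2].

For zero forcing, color the leaders black. Whenever a black node has exactly one white in-neighbor, color that neighbor black. The final black set is the *derived set*, and its size $\zeta$ satisfies $\zeta\le\gamma$ [4]. The *combined bound* of [1] is the distance-based bound computed with the derived set as leader set.

### D. Random Networks and Standard Tools

In $\vec G(n,p)$ each arc, and in $G(n,p)$ each undirected edge, is present independently with probability $p=p(n)$. The leaders are chosen independently of the graph. Throughout Section V we assume
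$$d:=np\ \ge\ m\log^6 n.\tag{1}$$
*With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, and $a\ll b$ means $a=o(b)$.

We use the Chernoff, Bernstein, bounded-differences, symmetrization, and contraction inequalities [17], as well as the following two results.

**Theorem 2.1** ([10], [11]). *Let $2\le D<m$. A $D$-dimensional polytope with at most $m$ vertices has no more faces of any dimension than the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^D):i\in[m]\}$. All proper faces of the cyclic polytope are simplices.*

**Theorem 2.2** ([15], [16]). *The set of sign vectors of a subspace of $\mathbb R^m$ is determined by the signs of the maximal minors of a basis matrix. A list of $s$ real polynomials of degree at most $D$ in $k$ variables takes at most $(O(sD))^k$ sign patterns in $\{-,0,+\}^s$.*

## III. Polytope-based Lower Bound

### A. A Bound from the Layers

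For a subspace $W\subseteq\mathbb R^m$, let $\mathcal S(W)$ be the family of supports of its nonnegative vectors. By Theorem 2.2 with $s\le2^m$, $D\le m$, and $k\le m^2$,
$$\text{there are at most }2^{O(m^3)}\text{ different families }\mathcal S(W).\tag{2}$$
Our first result is a block form of the triangularity argument in [2], [3].

**Theorem 3.1.** *Let $r_k$ be the least dimension of a subspace $W$ such that $S_v\in\mathcal S(W)$ for all $v\in N_k$. Then $\gamma\ge\sum_k r_k$.*

*Proof.* The $(v,\ell_i)$ entry of $(-L_w)^j$ is zero for $j<\operatorname{dist}(v,\ell_i)$. For $j=\operatorname{dist}(v,\ell_i)$ it is positive, being a sum of products of weights along shortest paths. Group the rows of the controllability matrix by layers and the columns by powers. The result is block triangular, and the rows of its $k$th diagonal block are nonnegative with supports $S_v$, $v\in N_k$. That block has rank at least $r_k$. ∎

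In particular, $r_k=m$ if every $N_k^i$ is nonempty.

### B. Random Supports

We next find the dimension at which a random set becomes the support of a nonnegative vector. Define
$$\rho(q)=\frac{2q}{1+q}.$$
For $r\le m$, let $W_r\subseteq\mathbb R^m$ consist of the value vectors on $[m]$ of real polynomials of degree less than $r$. By interpolation, any $r$ coordinate functionals are linearly independent on $W_r$.

For $Y\subseteq[m]$, let $g(Y)$ be twice the least number of pairs $\{i,i+1\}$ that cover $Y$. Equivalently, $g(Y)$ is $|Y|$ plus the number of odd-length maximal runs of consecutive elements of $Y$. The function $g$ is nondecreasing.

**Lemma 3.2.**

*(a) If $g(Y)<r$, then $Y$ is the zero set of a nonzero nonnegative vector of $W_r$. Conversely, every such zero set satisfies $g(Y)\le r+1$.*

*(b) Let $Y$ contain each index independently with probability $q$, and let $a>0$. Each of the events $g(Y)\le\rho(q)m-a$ and $g(Y)\ge\rho(q)m+1+a$ has probability at most $e^{-a^2/(2m)}$.*

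*Proof.* (a) Take $\prod_{i\in Y}(x-i)$ and repeat one factor from each odd run. This polynomial has degree $g(Y)$ and is positive on $[m]\setminus Y$. Conversely, a polynomial has an even number of roots, counted with multiplicity, between two points where it is positive. Thus every odd run, except possibly those at the two ends of $[m]$, requires an extra root.

(b) The greedy cover, which is optimal, starts a pair at $i$ exactly when $i\in Y$ and no pair starts at $i-1$. The probability $\pi_i$ of this satisfies $\pi_i=q(1-\pi_{i-1})$, with $\pi_0=0$. Summing gives $\mathbb E g(Y)=\rho(q)(m+\pi_m)$. Changing one index changes $g$ by at most $2$, so the bounded-differences inequality applies. ∎

Hence dimension about $\rho(q)m$ suffices. The next result shows that no subspace does substantially better.

**Theorem 3.3.** *Fix $\epsilon>0$ and let $m$ be sufficiently large. Let $0<P\le1$, and let $S\subseteq[m]$ contain each index independently, with a probability in $[P/2,P]$. If $\dim W\le(\rho(1-P)-\epsilon)m$, then*
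$$\Pr[S\in\mathcal S(W)]\le e^{-\epsilon Pm/6}+e^{-\epsilon^2m/8}.$$

*Proof.* Put $Y=[m]\setminus S$, $r=\dim W$, and $j=\lceil\epsilon m/3\rceil$. Then $j\ge3$ and $r+j<m$. Let $a_1,\dots,a_m$ be the coordinate functionals on $W$, and let $\nu(Y)=|Y|-\operatorname{rank}\{a_i:i\in Y\}$.

First consider the case $\nu(Y)\ge j$. Reveal the indices in order, and call $i$ *forced* if $a_i\in\operatorname{span}\{a_h:h\in Y,\ h<i\}$. Whether $i$ is forced is known before $i$ is revealed. If $S\in\mathcal S(W)$, every forced index lies in $Y$, and there are $\nu(Y)$ of them. Therefore
$$\Pr[S\in\mathcal S(W),\ \nu(Y)\ge j]\le(1-P/2)^j\le e^{-\epsilon Pm/6}.$$

For the other case, add $j$ generic vectors to $W$ to obtain a space $W'$ of dimension $r+j$. This space projects onto $\mathbb R^Y$ for every $Y$ with $\nu(Y)<j$. Let $\mathcal G$ be the family of zero sets $Y$ of nonnegative vectors of $W'$ such that $W'$ projects onto $\mathbb R^Y$. It remains to bound $\Pr[Y\in\mathcal G]$.

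The family $\mathcal G$ is closed under taking subsets, because a witnessing vector can be perturbed in any prescribed direction on $Y$. We may therefore assume that each index lies in $Y$ with probability exactly $q=1-P$.

If $\mathcal G$ is nonempty, it contains $\emptyset$, so $W'$ contains a positive vector $x^0$. The functionals $x\mapsto x_i/x_i^0$ on $W'$ then lie in an affine hyperplane, and their convex hull is a polytope of dimension $D=r+j-1$. Distinct sets $Y\in\mathcal G$ give distinct proper faces, of dimension $|Y|-1$.

By Theorem 2.1, $\Pr[Y\in\mathcal G]$ is at most the probability that $Y$ is the vertex set of a proper, possibly empty, face of the cyclic polytope. Such a $Y$ is the zero set of a nonzero nonnegative vector of $W_{D+1}$. By Lemma 3.2(a), it satisfies
$$g(Y)\le D+2\le\rho(q)m-\epsilon m/2.$$
By Lemma 3.2(b), this has probability at most $e^{-\epsilon^2m/8}$. ∎

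## IV. Upper Bounds

To bound $\gamma$ from above, we must produce a small invariant subspace while keeping every weight positive. The results of this section are deterministic.

### A. Switching On the Remaining Edges

The hypothesis of the next lemma is a dual form of the Mangasarian–Fromovitz condition [14].

**Lemma 4.1.** *Let $L^0$ be the Laplacian of nonnegative weights $w^0$ on $G$, symmetric if $G$ is undirected. Let $X^0$ have full column rank, with $B$ as its first $m$ columns, and suppose $L^0X^0=X^0M^0$. Assume that $Z=0$ is the only matrix of the size of $X^0$ satisfying the following conditions.*

- *(i) $Z^TX^0=0$ and $Z^T\mathbf 1=0$.*
- *(ii) $(L^0)^TZ$ and $Z(M^0)^T$ agree outside their first $m$ columns.*
- *(iii) In the directed case, $\langle Z(v),X^0(v)-X^0(u)\rangle\ge0$ for every arc $(v,u)$. In the undirected case, $\langle Z(v)-Z(u),X^0(v)-X^0(u)\rangle\ge0$ for every edge $uv$.*

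*Then $\gamma\le\operatorname{rank}[X^0\ \mathbf 1]$, with symmetric weights in the undirected case.*

*Proof.* Consider
$$\Phi(w,X,M,\beta)=L_wX-XM-\mathbf 1\beta^T.$$
Here $w$ has one real coordinate per arc, or one per edge in the undirected case, and the first $m$ columns of $X$ are held equal to $B$. Omit $\beta$ if $\mathbf 1\in\operatorname{range}X^0$. At the zero $(w^0,X^0,M^0,0)$, the derivative of $\Phi$ is
$$L_{\dot w}X^0+L^0\dot X-\dot XM^0-X^0\dot M-\mathbf 1\dot\beta^T.$$
Its values with $\dot w\ge0$ form a convex cone. Any $Z$ having nonnegative inner product with this whole cone satisfies (i)–(iii), and so is zero. Hence the cone is the entire space.

In particular, the derivative is onto. Its kernel contains a vector with $\dot w>0$: start with $\dot w=\mathbf 1$ and cancel the image by an element of the cone. By the implicit function theorem, this vector is tangent to a curve in $\Phi^{-1}(0)$. The weights along the curve are positive for small positive values of the parameter.

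For these weights, the columns of $X$, together with $\mathbf 1$ if $\beta$ is present, span an invariant subspace containing the columns of $B$. ∎

### B. Forest-based Bounds

**Definition** (*Regular Forest*). A regular forest with $K\ge1$ levels consists of disjoint trees rooted at the leaders, with levels $0,\dots,K-1$. Each non-root node has an arc of $G$ to its parent. For $1\le k<K$, all nodes of level $k-1$ have the same number $b_k\ge1$ of children.

Level $k$ of tree $i$ is the *class* $T_{i,k}$. The nodes of level $K-1$ are the *leaves*, and each tree has $t=b_1\cdots b_{K-1}$ of them. The ancestor of a leaf $u$ at level $k$ is $a_k(u)$. The nodes outside the forest form the *bulk* $R$. Let $X_k$ be the $n\times m$ matrix whose $i$th column is the indicator of $T_{i,k}$, so that $X_0=B$.

**Definition** (*Detecting Set*). A set $\Omega$ of coordinates *detects* a subspace $\mathcal T\subseteq\mathbb R^N$ if every nonzero $x\in\mathcal T$ with $\sum_i x_i\ge0$ is positive somewhere on $\Omega$.

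Supersets of detecting sets are detecting. If $\Omega$ detects $\mathcal T$, and $x\in\mathcal T$ has zero sum and does not take both signs on $\Omega$, then $x=0$.

**Theorem 4.2.** *Let an undirected graph $G$ contain a regular forest with $K\ge2$ levels and nonempty bulk. Suppose that:*

- *(a) every forest node has a neighbor in $R$;*
- *(b) for each $j$, the edges in $T_{j,K-1}\times R$ detect the space of functions $f(v)+f'(u)$;*
- *(c) for any distinct classes $T_{i,k}$ and $T_{j,K-1}$, the edges in $T_{i,k}\times T_{j,K-1}$ detect the space of functions $f(v)+f'(a_k(u))$.*

*Then $\gamma\le mK+1$.*

*Proof.* Give weight one to the forest edges and weight zero to the others, and let $X^0=[X_0\cdots X_{K-1}]$. If $d_k$ is the forest degree at level $k$, then
$$L^0X_k=d_kX_k-X_{k+1}-b_kX_{k-1},$$
where terms with an index outside $0,\dots,K-1$ are omitted. By Lemma 4.1, it suffices to show that any $Z=[Z_0\cdots Z_{K-1}]$ satisfying (i)–(iii) vanishes.

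Let $z_{i,k}$ be column $i$ of $Z_k$, and let $y_i=z_{i,K-1}$. By (i), every column of $Z$ sums to zero on each class and on $R$. Condition (ii) reads
$$Z_{k-1}=(d_kI-L^0)Z_k-b_{k+1}Z_{k+1},\qquad1\le k<K.$$
It follows that
$$z_{i,k}=\phi_k(-L^0)\,y_i,\tag{3}$$
where $\phi_k$ is a monic polynomial of degree $K-1-k$.

For an edge between $v\in T_{j,K-1}$ and $u\in R$, condition (iii) gives $y_j(v)-y_j(u)\ge0$. This function has zero sum over $T_{j,K-1}\times R$, so it vanishes identically by (b). Thus $y_j$ is constant on $R$, and hence zero there. The rows of $L^0$ on $R$ are zero, so (3) shows that $Z$ vanishes on $R$.

By (a) and (iii), we now have $z_{i,k}\ge0$ on $T_{i,k}$. Since the sum is zero,
$$z_{i,k}=0\quad\text{on }T_{i,k}.\tag{4}$$

We prove by downward induction on $k$ that every $y_j$ vanishes on level $k$. Assume this for all levels greater than $k$, which is vacuous for $k=K-1$. The only node of level at most $k$ within forest distance $K-1-k$ of a leaf $u$ is $a_k(u)$, and its distance is exactly $K-1-k$. Hence (3) gives $z_{i,k}(u)=y_i(a_k(u))$.

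Take an edge between $v\in T_{i,k}$ and $u\in T_{j,K-1}$, where the two classes differ. By (4), condition (iii) becomes
$$y_j(v)+y_i(a_k(u))\le0.$$
Because the forest is regular, the left side sums to zero over $T_{i,k}\times T_{j,K-1}$. By (c), it vanishes identically. So $y_j$ is constant on $T_{i,k}$, and hence zero there. When the two classes coincide, the same conclusion is (4).

This completes the induction. All $y_j$ vanish, and (3) gives $Z=0$. ∎

For directed graphs, we can add a last layer of any dimension $r\le m$. In the next theorem, each node is counted among its own out-neighbors. This is harmless, since (iii) is trivial for $u=v$.

**Theorem 4.3.** *Let a directed graph $G$ contain a regular forest with $K\ge1$ levels. Let $\bar c\in W_r$, and assign to each follower $v$ a nonnegative $c_v\in W_r$ with entries summing to one. Suppose that for every follower $v$:*

- *(a) $v$ has an out-neighbor in $T_{i,K-1}$ whenever $[c_v]_i>0$;*
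- *(b) every nonzero $y\in W_r$ with $\langle y,\bar c\rangle\ge0$ has $\langle y,c_u\rangle>0$ for some out-neighbor $u\in R$ of $v$.*

*Then $\gamma\le mK+r$.*

*Proof.* Give weight one to every arc from a forest node to its parent. For each $u\in R$ and each $i$ with $[c_u]_i>0$, give weight $[c_u]_i$ to one arc from $u$ to $T_{i,K-1}$. All other weights are zero. The resulting adjacency matrix $A$ is nilpotent, and $L^0=I-BB^T-A$.

Let $C$ be the $n\times m$ matrix with rows $c_u$ on $R$ and zero rows elsewhere. Then
$$AX_k=X_{k+1}\ \ (k<K-1),\qquad AX_{K-1}=C,\qquad AC=0.$$
Let the columns of $Q$ be an orthonormal basis of $W_r$, so that $C=CQQ^T$. Set $X^0=[X_0\cdots X_{K-1}\ \ CQ]$. Its range is invariant and contains $\mathbf 1$. By (b), the vectors $c_u$, $u\in R$, span $W_r$, so $X^0$ has full column rank $mK+r$.

Let $Z=[Z_0\cdots Z_{K-1}\ \ Z_*]$ satisfy (i)–(iii). Put $Z_K=Z_*Q^T$ and $\alpha_v=\langle Z(v),X^0(v)\rangle$. By (i), $Z$ vanishes at the leaders, its rows add up to zero, and $\sum_v\alpha_v=\operatorname{tr}(Z^TX^0)=0$. Condition (ii) becomes
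$$A^TZ_k=Z_{k-1}\ \ (1\le k<K),\qquad A^TZ_K=Z_{K-1}QQ^T.\tag{5}$$

Let $y_v=Z_K(v)-\alpha_v\mathbf 1\in W_r$. By (iii), $\langle y_v,c_u\rangle\le0$ for every out-neighbor $u\in R$ of $v$. By (b), either $y_v=0$ or $\langle y_v,\bar c\rangle<0$. Since $\sum_v y_v=0$, every $y_v$ is zero. Therefore $Z_K=\alpha\mathbf 1^T$, and (5) gives
$$Z_{K-1}QQ^T=\alpha'\mathbf 1^T,\qquad\text{where }\alpha'=A^T\alpha.$$

For a follower $v$, conditions (a) and (iii) give $[Z_{K-1}(v)]_i\le\alpha_v$ for $i$ in the support of $c_v$. Hence
$$\alpha'_v=\langle Z_{K-1}(v),c_v\rangle\le\alpha_v.\tag{6}$$
Both $\alpha$ and $\alpha'$ vanish at the leaders, and $\sum_v\alpha'_v=\alpha^TA\mathbf 1=\sum_v\alpha_v$. So equality holds in (6) for all followers, and $\alpha=A^T\alpha$. Nilpotence gives $\alpha=0$, and thus $Z_*=0$.

The row $Z_{K-1}(v)$ is now orthogonal to $W_r$. By the equality in (6), it vanishes on the support of $c_v$. Since $c_v$ has fewer than $r$ zeros, interpolation gives $Z_{K-1}(v)=0$. By (5), $Z=0$, and Lemma 4.1 applies. ∎

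### C. A Single Layer with Symmetric Weights

For $K=1$, there is a symmetric counterpart. Given a subspace $U\subseteq\mathbb R^F$ with orthogonal projector $\Pi$, let
$$\mathcal T_U=\{H=H^T:(I-\Pi)H(I-\Pi)=0\}.$$
This is the tangent space familiar from matrix completion [20]. We regard its members as vectors indexed by unordered pairs of followers, including the diagonal pairs.

**Theorem 4.4.** *Let $G$ be undirected. Let $C$ be a nonnegative $|F|\times m$ matrix whose positive entries are exactly the follower–leader edges, and let $U=\operatorname{range}[C\ \mathbf 1]$. Let $\Omega$ consist of the edges between followers and the diagonal pairs. If $\Omega$ detects $\mathcal T_U$, then $\gamma\le m+\dim U$.*

*Proof.* Project the coordinate vectors indexed by $\Omega$ onto $\mathcal T_U$. By separation, the detecting property says that the projection of the all-ones vector is interior to the cone they generate. Every interior point is a strictly positive combination of the generators. So every vector near the all-ones vector is congruent, modulo $\mathcal T_U^\perp$, to a vector that is positive on $\Omega$ and zero elsewhere.

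Turn such vectors into symmetric matrices, doubling the diagonal entries. The all-ones vector becomes $\mathbf 1\mathbf 1^T+I$, and $\mathcal T_U^\perp$ becomes the space of symmetric matrices that vanish on $U$. Let $\Delta=\operatorname{diag}(C\mathbf 1)$. For small $\eta>0$, we obtain a symmetric matrix $A$, whose off-diagonal entries are positive on edges and zero on non-edges, such that
$$Ax=\big(\mathbf 1\mathbf 1^T+I+\eta(\Delta-\Pi\Delta\Pi)\big)x\qquad(x\in U).$$
Since $\Delta\mathbf 1=C\mathbf 1\in U$, we have $A\mathbf 1=(|F|+1)\mathbf 1$.

Weight the edges between followers by $A$, the follower–leader edges by $\eta C$, and the edges between leaders by one. The follower block of the Laplacian is $L_{FF}=(|F|+1)I+\eta\Delta-A$. For $x\in U$,
$$L_{FF}x=|F|x-\mathbf 1\mathbf 1^Tx+\eta\Pi\Delta x\in U.$$
The columns of $C$ also lie in $U$. Hence $\mathbb R^{V_\ell}\oplus U$ is invariant. ∎

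## V. Comparison with the True Dimension on Random Networks

### A. Auxiliary Results

The first two lemmas apply to both models.

**Lemma 5.1.** *Let $J\ge0$ satisfy $md^J\le n/\log^2 n$. With probability $1-o(n^{-m})$, uniformly for $k\le J$ and $i\in[m]$,*
$$(1-o(1))d^k\le|N_k^i|\le|\{v\in N_k:i\in S_v\}|\le(1+o(1))d^k,\tag{7}$$
*and $\delta\ge m(J+1)+1$.*

*Proof.* Each Chernoff estimate below fails with probability $\exp(-\Omega(d/\log^4 n))$. By (1), this suffices for the union bounds. All in-degrees are at most $d(1+\log^{-2}n)$. Since $J\le\log n$, this gives the upper bound in (7).

Reveal the layers successively. Let $k<J$, and suppose $|N_h|\le2md^h$ for $h\le k$. For $u\in N_k$, count the nodes outside $N_0\cup\dots\cup N_k$ whose only out-neighbor in $N_k$ is $u$. This count is binomial with mean
$$\Big(n-\sum_{h\le k}|N_h|\Big)p(1-p)^{|N_k|-1}\ge d(1-3\log^{-2}n),$$
so it is at least $d(1-4\log^{-2}n)$. The counted nodes $v$ have $S_v=S_u$, and different choices of $u$ give disjoint sets. Induction gives the lower bound in (7).

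At least $n/2$ nodes lie outside $N_0\cup\dots\cup N_J$, and their arcs to $N_J$ are unrevealed. So $N_{J+1}$ is nonempty except with probability $e^{-d/2}$. List one node of each $N_k^i$ in order of increasing $k\le J$, followed by a node of $N_{J+1}$. Their distance vectors form a PMI sequence, in which the node from $N_k^i$ uses coordinate $i$. ∎

Let $b=\lfloor d(1-4/\log n)\rfloor$. If $K=o(\log n)$, then $b^{K-1}=(1-o(1))d^{K-1}$. By (1), every $K$ used below is $O(\log n/\log\log n)$.

**Lemma 5.2.** *Let $K=o(\log n)$, $1\le t_0\le b^{K-1}$, and $mt_0\le n/\log^2 n$. Let the edge probability be at least $p(1-1/\log n)$. With probability $1-o(n^{-m})$, there is a regular forest with $K$ levels, $t\ge t_0$ leaves per tree, and at most $n/\log n$ nodes. It can be found by revealing only arcs into its non-leaf nodes.*

*Proof.* Start with all $b_k=b$, and lower them one unit at a time as long as their product stays at least $t_0$. This gives $t_0\le t\le2t_0$, so the forest will have at most $2mKt_0\le n/\log n$ nodes.

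Grow the forest greedily. The number of unused in-neighbors of the node being processed is binomial with mean at least $d(1-2/\log n)$. It is smaller than $b$ with probability $\exp(-\Omega(d/\log^2 n))$. ∎

Call a subspace *$\tau$-flat* if the diagonal entries of its orthogonal projector are at most $\tau$. Equivalently, its vectors satisfy $\|x\|_\infty^2\le\tau\|x\|_2^2$. The next proof follows the method used for sampling subspaces of $\ell_1$ [18].

**Lemma 5.3.** *There is a constant $C_0$ with the following property. Let $\mathcal T\subseteq\mathbb R^N$ be $\tau$-flat, with $N\le n^2$, and let $j$ be a positive integer. If $\Omega$ contains each coordinate independently with probability $p'\ge C_0j\tau\log n$, then $\Omega$ detects $\mathcal T$ with probability at least $1-2^{-j}$.*

*Proof.* The set $\Omega$ can be coupled to contain $j$ independent samples of density $\pi=p'/j$. It suffices to show that one such sample, with indicators $\xi_i$, detects $\mathcal T$ with probability at least $1/2$. Let
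$$\Theta=\sup\Big\{\sum_i(\pi-\xi_i)x_i^+\ :\ x\in\mathcal T,\ \|x\|_1\le1\Big\}.$$
Let $\Pi$ project onto $\mathcal T$, and let $s_i$ be independent random signs. Symmetrization and contraction give
$$\mathbb E\Theta\le2\,\mathbb E\sup_x\sum_i s_i\xi_ix_i\le2\,\mathbb E\|\Pi(s_i\xi_i)_i\|_\infty.$$
Each coordinate on the right is a sum of independent centered terms bounded by $\tau$, with total variance at most $\pi\tau$. By Bernstein's inequality,
$$\mathbb E\Theta=O\big(\sqrt{\pi\tau\log n}+\tau\log n\big),$$
which is at most $\pi/4$ for large $C_0$. So $\Theta<\pi/2$ with probability at least $1/2$.

On that event, take $x\in\mathcal T$ with $\|x\|_1=1$ and $\sum_i x_i\ge0$. Then $\sum_i x_i^+\ge1/2$, so $\sum_i\xi_ix_i^+\ge\pi/2-\Theta>0$. ∎

Unless stated otherwise, we take $j=\lceil8\log n\rceil$, for a failure probability of at most $n^{-5}$.

The vectors supplied by Lemma 3.2 may be badly conditioned. The next lemma corrects this by a rescaling of the kind used in [19].

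**Lemma 5.4.** *Fix $q\in(0,1)$ and $\epsilon>0$ with $\rho(q)+\epsilon<1$. Let $m\gg\log n$ and $r=\lceil(\rho(q)+\epsilon)m\rceil$. Let $Y_v\subseteq[m]$, $v\in F$, be independent sets, each containing each index independently with probability at most $q$. Fix $R\subseteq F$ with $|R|\ge n/3$.*

*W.h.p. there are nonnegative vectors $c_v\in W_r$, with zero sets $Y_v$ and entries summing to one, and numbers $\sigma_u>0$, such that*
$$\mathcal T=\{(\sigma_u\langle y,c_u\rangle)_{u\in R}:y\in W_r\}$$
*has dimension $r$ and is $O(m/n)$-flat.*

*Proof.* By Lemma 3.2(b) and $m\gg\log n$, w.h.p. $g(Y_v)<r$ for all $v$. In that case, by Lemma 3.2(a), the nonnegative vectors with zero set $Y_v$ form a nonempty open subset of
$$E_v=\{x\in W_r:x|_{Y_v}=0\}.$$

We claim that for any fixed proper subspace $H$ of $W_r$, the probability that $E_v\not\subseteq H$ is bounded below by a positive constant. Fix $q'\in(q,\rho(q))$. Couple $Y_v\subseteq Y'\cap Y''$, where $Y'$ and $Y''$ are independent random sets of densities $q'$ and $q/q'$. Let $h$ be a nonzero functional on $W_r$ that vanishes on $H$. If $E_v\subseteq H$, then $h$ is a combination of the coordinates in $Y_v$.

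W.h.p. $|Y'|\le r$. Then $h$ has at most one expansion in the coordinates in $Y'$. If it has one, the expansion uses some index, and that index is absent from $Y''$ with probability $1-q/q'$. This proves the claim.

Now process the nodes of $R$ in turn. Whenever possible, choose $c_u$ outside the span of the current partial basis of $W_r$, and start a new basis when one is complete. Choose the remaining $c_v$ in any admissible way. Each step succeeds with conditional probability bounded below. So w.h.p. the vectors $c_u$, $u\in R$, include $\nu=\Omega(n/m)$ disjoint bases.

For $\theta\in(-\infty,0]^R$, let
$$\psi(\theta)=\log\det\Big(\sum_{u\in R}e^{\theta_u}c_uc_u^T\Big)-\frac2\nu\sum_{u\in R}\theta_u,$$
with the determinant taken on $W_r$. For each of the $\nu$ bases, the Cauchy–Binet formula bounds the first term below by the sum of $\theta_u$ over that basis, up to an additive constant. Averaging over the bases gives $\psi(\theta)\ge\|\theta\|_1/\nu-\text{const}$. Hence $\psi$ has a minimizer, and its partial derivatives there are nonpositive.

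Set $\sigma_u=e^{\theta_u/2}$ at this minimizer. The partial derivatives of the first term of $\psi$ are the diagonal entries of the projector onto $\mathcal T$. They are therefore at most $2/\nu$. ∎

### B. Accuracy of the Distance-based Bound

Our first main result shows that $\delta$ misses at most $m$ dimensions, and identifies a range in which it misses none.

**Theorem 5.5.** *Assume (1), and let $K$ be the least integer with $d^K\ge n\log^4 n$. In both $\vec G(n,p)$ and $G(n,p)$, w.h.p. $\zeta=m$, the combined bound equals $\delta$, and*
$$m(K-1)+1\le\delta\le\gamma\le mK+1.$$
*If also $md^{K-1}\le n/\log^2 n$, then w.h.p. $\gamma=\delta=mK+1$.*

*Proof.* W.h.p. each leader has at least two followers as in-neighbors. As observed in [1], the derived set is then $V_\ell$, which gives the first two claims.

Note that $K\ge2$. Minimality of $K$ and (1) give $md^{K-2}\le n/\log^2 n$. The two lower bounds on $\delta$ follow from Lemma 5.1, with $J=K-2$ and $J=K-1$ respectively.

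For the upper bound, let $t_0=n\log^4 n/(2d)$. This satisfies the hypotheses of Lemma 5.2.

In $\vec G(n,p)$, construct the forest of that lemma. The arcs into the leaves and the bulk are unrevealed, and $pt\ge\frac12\log^4 n$. So w.h.p. every follower has an out-neighbor in every leaf class and in $R$. Theorem 4.3 applies with $r=1$ and $c_v=\bar c=\mathbf 1/m$.

In $G(n,p)$, couple the graph to contain two independent random graphs $G_1$ and $G_2$, of densities $p-p'$ and $p'=p/\log n$. Construct the forest in $G_1$. W.h.p. $G_2$ provides condition (a) of Theorem 4.2.

Each space in conditions (b) and (c) has a projector of the form $\Pi_1+\Pi_2-\Pi_0$. Here $\Pi_0$ averages over all pairs, while $\Pi_1$ and $\Pi_2$ average over the pairs sharing the argument of $f$ and of $f'$, respectively. These blocks have at least $t$ pairs, so the spaces are $(2/t)$-flat. Since $p't\ge\frac12\log^3 n$, Lemma 5.3 shows that $G_2$ detects each space with probability at least $1-n^{-5}$. There are at most $n^3$ spaces, so Theorem 4.2 applies w.h.p. ∎

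For example, let $d=n^\alpha$, where $\alpha\in(0,1)$ and $1/\alpha$ is not an integer, and put $K=\lceil1/\alpha\rceil$. If $m\le n^\beta$ for a fixed $\beta<1-(K-1)\alpha$, then w.h.p. $\gamma=mK+1$.

**Remark 5.6.** If $d^K\ge mn\log^4 n$ and $md^{K-1}\le n/\log^2 n$, then w.h.p. *every* set of $m$ leaders has $\gamma=\delta=mK+1$. Leader selection therefore has no effect on $\gamma$ in this range. Indeed, these conditions imply $d\ge m^2\log^6 n$. We may thus repeat the proof with $t_0=mn\log^4 n/(2d)$, and with $j=\lceil8m\log n\rceil$ in Lemma 5.3. The total failure probability becomes $o(n^{-m})$, which permits a union bound over leader sets.

### C. The Contribution of the Last Layer

Our second main result determines the remaining part of $\gamma$. Define
$$q_0=1,\qquad q_k=(1-p)^{d^{k-1}}\ \ (k\ge1),\qquad\Lambda=\sum_{k\ge0}\rho(q_k).$$
Let $\kappa$ be the least integer with $md^\kappa>n/\log^2 n$. By (1), $\kappa\ge1$ and $d^{\kappa+1}\ge n\log^4 n$.

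For $1\le k<\kappa$, we have $1-\rho(q_k)\le1-q_k\le d^k/n$. For $k>\kappa$, we have $\rho(q_k)\le2e^{-d^k/n}$. Summing these estimates gives
$$\Lambda=\kappa+\rho(q_\kappa)+o(1).\tag{8}$$

**Theorem 5.7.** *Assume (1) and $\log n\ll m\ll\sqrt d$.*

*(a) In both models, w.h.p. $\gamma\ge\Lambda m-o(m)$.*

*(b) In $\vec G(n,p)$, w.h.p. $\gamma=\Lambda m+o(m)$.*

*(c) In $G(n,p)$, w.h.p. $\gamma=\Lambda m+o(m)$, provided that $\kappa=1$, or $d^\kappa\ll n$, or $d^\kappa\ge n\log^4 n$. This covers all $p$ with $np^2\ge\log^4 n$.*

*Proof.* Put $P=1-q_\kappa$. By passing to subsequences, we may assume that $q_\kappa\to q^*\in[0,1]$, and that $mP$ is either bounded or tends to infinity.

*(a)* Apply Lemma 5.1 with $J=\kappa-1$. It gives $r_k=m$ for $k<\kappa$. By Theorem 3.1 and (8), it remains to show that $r_\kappa\ge(\rho(q_\kappa)-o(1))m$.

This is trivial if $q^*=0$. Otherwise $pd^J=O(1)$, so $P$ is of the same order as $pd^J$. In particular, $nP=\Omega(d)$.

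Condition on the layers and the sets $S_u$ up to layer $J$, and assume they satisfy (7). There are $(1-o(1))n$ remaining nodes $v$, and their arcs to $N_J$ are unrevealed. For each of them, define two sets:

- $S'_v$ is the set of indices $i$ such that $v$ has an arc to $N_J^i$;
- $S''_v$ is the union of $S_u$ over the out-neighbors $u\in N_J$ of $v$ with $|S_u|\ge2$.

All these sets are independent. If $S'_v\cup S''_v$ is nonempty, then $v\in N_\kappa$ and this union is $S_v$.

By (7), the indices belong to $S'_v$ independently, with probabilities $1-q_\kappa^{1+o(1)}=(1+o(1))P$. Also by (7), the sum of $|S_u|$ over the nodes $u\in N_J$ with $|S_u|\ge2$ is $o(md^J)$. Hence $\mathbb E|S''_v|=o(mP)$.

Suppose that $mP$ is bounded. For each $i$, the union $S'_v\cup S''_v$ equals $\{i\}$ with probability $\Omega(P)$. Since $nP\gg\log n$, w.h.p. every singleton occurs, and $r_\kappa=m$.

Suppose now that $mP\to\infty$, and fix a small $\epsilon>0$. Condition on the sets $S''_v$. W.h.p. at least $n/2$ nodes have $|S''_v|\le\epsilon m$. Fix a subspace $W$ with $\dim W\le(\rho(q_\kappa)-3\epsilon)m$. For each of these nodes, apply Theorem 3.3 to the projection of $W$ onto the coordinates outside $S''_v$. This gives
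$$\Pr[S'_v\cup S''_v\in\mathcal S(W)]\le e^{-cmP}$$
for some $c=c(\epsilon)>0$.

Since $\emptyset\in\mathcal S(W)$, the probability that $\mathcal S(W)$ contains $S_v$ for all $v\in N_\kappa$ is at most $e^{-cnmP/2}=e^{-\Omega(md)}$. By (2) and $m^2\ll d$, a union bound excludes all such $W$. This proves (a).

*Two immediate upper bounds.* Theorem 5.5 gives $\gamma\le m(\kappa+1)+1$ in both models. This matches (8) when $q^*=1$, which includes the case $d^\kappa\ll n$. If $d^\kappa\ge n\log^4 n$, the same theorem gives $\gamma\le m\kappa+1$, which also suffices.

We may therefore assume that $q^*<1$, and in (c) also that $\kappa=1$. Fix $q\in(q^*,1)$, and take $\epsilon$ and $r$ as in Lemma 5.4. We will show that $\gamma\le m\kappa+r+1$ w.h.p. Letting $q\downarrow q^*$ and $\epsilon\downarrow0$ then finishes the proof.

*(b)* Apply Lemma 5.2 with $K=\kappa$ and $t_0=b^{\kappa-1}$. As in Theorem 4.3, count each node among its own out-neighbors. For each follower $v$, let $Y_v$ be the set of indices $i$ such that $v$ has no out-neighbor in $T_{i,\kappa-1}$. The events $i\in Y_v$ are independent, and their probabilities are at most
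$$(1-p)^t\le q_\kappa^{1-o(1)}\le q.$$

Apply Lemma 5.4 with $R$ equal to the bulk, and set $\bar c=\sum_{u\in R}\sigma_uc_u$. Condition (a) of Theorem 4.3 holds by construction.

The arcs into $R$ are still unrevealed, and $p\gg(m/n)\log^2 n$. By Lemma 5.3, w.h.p. the out-neighbors in $R$ of each follower detect $\mathcal T$. Since $\dim\mathcal T=r$, this is condition (b) of Theorem 4.3. Hence $\gamma\le m\kappa+r$.

*(c)* Here $\kappa=1$ and $1-p\le q$. Reveal the follower–leader edges, and let $Y_v$ index the leaders not adjacent to $v$. Split $F$ into two fixed sets $R$ and $R'$, each of size at least $n/3$, and apply Lemma 5.4. Let $C$ have rows $\sigma_uc_u$ on $R$ and $\sigma c_u$ on $R'$, where $\sigma>0$ is to be chosen. Let $U=\operatorname{range}[C\ \mathbf 1]$.

At $\sigma=0$, the range of $C$ has dimension $r$ and is $\tau$-flat, with $\tau=O(m/n)$. The component $h$ of $\mathbf 1$ orthogonal to this range equals one on $R'$, so $\|h\|_2^2\ge n/3$. Flatness gives $\|h\|_\infty\le1+\sqrt{\tau n}$. Thus $U$ has dimension $r+1$ and is $O(m/n)$-flat. By continuity, the same holds for a sufficiently small $\sigma>0$, which we now fix.

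Every $H\in\mathcal T_U$ satisfies $H=\Pi H+(I-\Pi)H\Pi$. Consequently,
$$|H_{uv}|\le\big(\sqrt{\Pi_{uu}}+\sqrt{\Pi_{vv}}\big)\|H\|_{\mathrm{Frob}},$$
so $\mathcal T_U$ is also $O(m/n)$-flat. The edges between followers are independent of $U$. By Lemma 5.3, w.h.p. they detect $\mathcal T_U$ together with the diagonal pairs. Theorem 4.4 gives $\gamma\le m+r+1$. ∎

In dense networks, the last layer supplies a fixed fraction of $\gamma$, and the bounds of [1] miss almost all of it.

**Corollary 5.8.** *Fix $p\in(0,1)$, and let $\log n\ll m\ll\sqrt n$. In both models, w.h.p.*
$$\gamma=\Big(\frac{4-3p}{2-p}+o(1)\Big)m,$$
*while $\zeta=m$, and both $\delta$ and the combined bound are $m+O(\log n)$.*

*Proof.* Here $\kappa=1$, and $1+\rho(1-p)=(4-3p)/(2-p)$. By Theorems 5.5 and 5.7, only the upper bound on $\delta$ remains.

W.h.p. all distances are at most two. A PMI sequence contains at most $m$ vectors of leaders. Suppose it also contains $2j$ vectors of followers. Each of the first $j$ of these has a coordinate equal to one in which all later vectors equal two, and these $j$ coordinates are distinct. So there are $j$ leaders and $j$ followers with no arc from these followers to these leaders.

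This event has probability at most $n^{2j}(1-p)^{j^2}$, which tends to zero for $j=\lceil3\log n/\log\frac1{1-p}\rceil$. ∎

## VI. Conclusion

We compared the bounds of [1] with the true dimension of strong structural controllability on Erdős–Rényi networks with $d\ge m\log^6 n$. In this range, zero forcing certifies only the leaders. The distance-based bound is within $m$ of $\gamma$, and it is exact under the additional condition of Theorem 5.5. For $\log n\ll m\ll\sqrt d$, we determined the contribution of the last layer in directed networks, and in undirected networks under the conditions of Theorem 5.7(c).

Several cases remain open. For undirected networks with $\kappa\ge2$ and $d^\kappa/n$ between a positive constant and $\log^4 n$, our bounds still differ by up to about $m$. The condition $m\ll\sqrt d$ enters only through the count (2), so a finer count would extend Theorem 5.7. Finally, our results are asymptotic, and they do not cover networks whose mean degree is below the number of leaders or the preferential-attachment networks also tested in [1].
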